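# The Exact Size of a CountSketch Built from Predicted Leverage Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace embeddings with one nonzero entry per column, whose positions and values are chosen from predictions of the leverage scores. Li, Lin, Liu, Vakilian and Woodruff showed that $O((d/\epsilon^2)\,\mathrm{polylog}(d/\epsilon))$ rows suffice, in addition to one row for each predicted heavy row. We determine the optimal number of rows, including the leading constant. Given upper bounds on the leverage scores with sum $W$, we construct a $(1\pm\epsilon)$-subspace embedding with $(1+o(1))(1+\epsilon^{-2})W$ rows. The $o(1)$ term vanishes as $d\to\infty$, uniformly in $\epsilon\in(0,1)$ and in the input. Conversely, for every fixed $\epsilon$, any such sketch needs $(1+\epsilon^{-2}-o(1))d$ rows, even if it knows the leverage scores exactly and uses arbitrary real values.

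## 1 Introduction

Li, Lin, Liu, Vakilian and Woodruff [LLL+23] proposed learning where the nonzero entries of a CountSketch go, extending the value-learning framework of [IVY19]. A CountSketch has one nonzero per column, so it can be applied to $A\in\mathbb R^{n\times d}$ in $O(\mathrm{nnz}(A))$ time. With no information about $A$, it needs on the order of $d^2$ rows to embed the column space, whereas a dense Gaussian sketch needs about $d/\epsilon^2$. This gap affects the cost of every step of methods such as the iterative Hessian sketch [PW16]. We ask how much of it predictions can close.

**The Heavy-Row Oracle of [LLL+23].** Theorem 6.1 of [LLL+23] assumes a known set $I$ containing every row of leverage score at least $\epsilon/d$. It keeps these rows and hashes the others uniformly. For failure probability $\delta$ it uses $|I|+m$ rows, where
$$m=O\big((d/\epsilon^2)(\mathrm{polylog}(1/\epsilon)+\log(1/\delta))\big),$$
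provided $\delta\le1/m$ and $d=\Omega(\epsilon^{-1}\mathrm{polylog}(1/\epsilon)\log^2(1/\delta))$. The set $I$ may have order $d^2/\epsilon$ elements.

**Our Results.** With exact leverage scores, the optimal size is
$$(1+o(1))\,\big(d/\epsilon^2+d\big).$$

- *Upper bound (Theorem 4.1).* This size is attained for every input, however many heavy rows it has. Overestimates with sum $W$ replace $d$ by $W$. With only the oracle of [LLL+23], we obtain $(1+o(1))(|I|+d/\epsilon^2+d)$ rows.
- *Lower bound (Theorem 5.1).* For each fixed $\epsilon$, no sketch with one nonzero per column that depends only on the leverage scores does better.

Thus $\kappa d$ rows give optimal distortion $1/\sqrt{\kappa-1}+o(1)$ when $\kappa>2$, and no fixed distortion below $1$ is possible when $\kappa<2$. A Gaussian sketch has distortion $1/\sqrt\kappa+o(1)$, so the extra cost of our setting is asymptotically $d$ rows.

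These results are asymptotic in $d$. Our failure probability is $d^{-1/4}$, which is weaker than the tunable $\delta$ of [LLL+23].

**Additional Related Work.** CountSketch embeddings originate in [CW13], and the theorem of [LLL+23] builds on the analysis of incoherent subspaces in [BDN15]. Oblivious embeddings reach $O(d/\epsilon^2)$ rows with more nonzeros per column [CDDR24]. Heidary [Hei26] proved that $O(\log(d)/\epsilon)$ nonzeros suffice, as conjectured in [NN13]. Obstructions to constant sparsity appear in [HRT26].

The closest construction that uses leverage scores is LESS-IC [CDD24]. It has $O(d/\epsilon^2)$ rows and $\max\{1,\tilde O(\tau_i/\epsilon)\}$ nonzeros in a column of leverage score $\tau_i$. Batson, Spielman and Srivastava [BSS12] select and reweight $\lceil d/\epsilon^2\rceil$ rows, but their choice depends on the whole matrix. Our distribution serves every matrix consistent with the predictions. Hashing without replacement, with no use of leverage scores, was proposed in [CZM20].

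## 2 Preliminaries

**Notation.** The matrix $A$ has rank $d$, and $U$ is an orthonormal basis of its column space, with rows $u_i^\top$. The leverage scores are $\tau_i=\|u_i\|^2$. We call $S$ a *$(1\pm\epsilon)$-subspace embedding* if $(1-\epsilon)\|Ax\|\le\|SAx\|\le(1+\epsilon)\|Ax\|$ for all $x$. Throughout,
$$\nu=\frac{\epsilon^2}{1+\epsilon^2},\qquad \theta=\frac{\epsilon^2}{\log^2(d/\epsilon)}.$$

**Predictions.** The predictions consist of numbers $w_i\ge0$ for some of the rows, and a number $W_0\ge0$. The matrix $A$ is *consistent* with them if:

- each predicted row has $\tau_i\le w_i$;
- each unpredicted row has $\tau_i\le\theta$;
- the unpredicted rows have total leverage at most $W_0$.

**Balanced Hashes.** A balanced hash divides its rows into *types*. Type $c$ has its own $m_c$ buckets. Its rows are divided into *slots* of exactly $m_c$ rows, after adding zero rows called *padding*. Each slot is sent to the buckets by an independent uniform bijection, and each row receives an independent uniform sign $\sigma_i$. A *kept* row is not hashed and forms a row of the sketch by itself.

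For hashed rows, write $i\sim j$ if they share a bucket, and put
$$J_{ij}=\sigma_i\sigma_j\mathbf 1[i\sim j],\qquad X=J-I.$$
Let $\Pi_{ij}=1/m_c$ if $i,j$ lie in different slots of the same type $c$, and $\Pi_{ij}=0$ otherwise. We write $U_h$ and $U_0$ for the hashed and kept rows of $U$. The *load* of a bucket is the sum of the leverage scores of its rows.

## 3 Description of Our Approach

Fix $\eta\in(0,0.01]$. Let $\epsilon_0>0$ be sufficiently small in terms of $\eta$, and set $\mu_1=(\eta\epsilon_0/2)^2$.

**Stage 1: Choosing Positions.** We use two procedures.

- $\mathrm{Pool}(\mu)$ takes the unpredicted rows and the rows with $w_i\le\eta^2\mu$. Let $W_*$ be $W_0$ plus the sum of their predictions. These rows form one type with $m_*=\lceil((1+3\eta)W_*+\eta d)/\mu\rceil$ buckets. Slots are filled in order of decreasing $w_i$, with unpredicted rows last.
- $\mathrm{Group}(\mu,k_0)$ takes rows with $\mu/k_0<w_i\le\mu$. Row $i$ receives type $k=\lfloor\mu/w_i\rfloor+1\in[2,k_0]$, so that $\mu/k<w_i\le\mu/(k-1)$. If type $k$ has $n_k$ rows, it gets $m_k=\lceil(1+\eta)n_k/k+\eta d/(k_0\mu)\rceil$ buckets. Its rows are spread evenly over $k$ slots.

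For large $d$, padding makes up at least an $\eta/3$ fraction of every slot of Group.

**Stage 2: Choosing Values.** For small $\epsilon$, signs suffice. Otherwise we multiply kept rows by $\sqrt{1+\epsilon^2}$ and buckets of type $k$ by $\sqrt{1+\epsilon^2}\,s_k$, where
$$s_k^2=1-\epsilon^2+\frac{\epsilon^2}{k-1}.\tag{3.1}$$

> **Algorithm 1.**
>
> If $\epsilon\le\epsilon_0$, set $\mu=(1-8\eta)\nu$. Apply $\mathrm{Pool}(\mu)$. Apply $\mathrm{Group}(\mu,\lceil\eta^{-2}\rceil)$ to the remaining rows with $w_i\le\mu$, and keep the rest.
>
> If $\epsilon>\epsilon_0$:
> 1. Replace $\epsilon$ by the largest power of $1-\eta$ not exceeding $(1-6\eta)\epsilon$, and update $\nu$.
> 2. Apply $\mathrm{Pool}(\mu_1)$ and keep the other rows. Give each bucket the prediction $(1+6\eta)\mu_1$, and each kept row the prediction $(1+4\eta)w_i$.
> 3. Apply $\mathrm{Group}((1-\eta)\nu,\lceil1/(\eta^2\mu_1)\rceil)$ to the output, keeping rows whose prediction exceeds $(1-\eta)\nu$. Scale as in Stage 2.

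A composition of matrices with one nonzero per column again has one nonzero per column.

## 4 Sketch Learning: Upper Bound

**Theorem 4.1.** *For every $\eta>0$ there is $d_0$ such that the following holds for all $d\ge d_0$, all $n$ and all $\epsilon\in(0,1)$. Given predictions, put*
$$M=\frac{W_0}{\nu}+\sum_{i\text{ predicted}}\min\Big\{1,\frac{w_i}{\nu}\Big\}.$$
*There is a distribution on matrices $S$, depending on $A$ only through its dimensions and the predictions, with exactly one nonzero per column and at most $(1+\eta)M+\eta d/\nu$ rows. For every consistent $A$, the matrix $S$ is a $(1\pm\epsilon)$-subspace embedding with probability at least $1-d^{-1/4}$.*

Since $W=W_0+\sum_iw_i\ge d$, the number of rows is at most $(1+2\eta)(1+\epsilon^{-2})W$. The oracle of [LLL+23] corresponds to $w_i=1$ on $I$ and $W_0=d$. Their assumptions on $d$ and $\delta$, with a large enough implied constant, give $\epsilon/d\le\theta$.

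The proof uses four lemmas, which are proved in Appendices A and B. In the first two, $V$ is a fixed matrix with $d$ columns whose rows are indexed by the hashed rows. We write $G=VV^\top$, let $D$ be the diagonal part of $G$, and put $B=G-D$. Both $X$ and $B$ have zero diagonal, so $XB$ is a non-backtracking operator.

**Lemma 4.2.** *Fix $C\ge1$ and $\rho\in(0,1)$, and consider a balanced hash with at most $C$ types. Suppose that $\Lambda\ge1$, $\psi_i\in[1/C,C]$ and $\phi_i\ge0$ satisfy, for all $i$ and $c$,*
$$\|G\|\le\Lambda,\qquad m_c\ge d\Lambda^2/C,\qquad G_{ii}\le\rho,$$
$$\sum_jB_{ij}^2\psi_j\le\phi_i,\qquad\sum_j\Pi_{ij}\phi_j\le\rho^2\psi_i.\tag{4.1}$$
*If $d\ge d_0(C,\rho)$, then $XB$ has spectral radius less than $1$ with probability at least $1-d^{-1/2}$.*

The proof adapts Bordenave's separation of tangled and tangle-free paths [Bor20, BC19]. Here $G$ may be dense, so we define tangles by repetitions of indices and retain the cancellations among entries of $G$.

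The next lemma is an Ihara–Bass argument in the spirit of [BBK20].

**Lemma 4.3.** *Let $T$ be symmetric and let $\Omega\succeq D$ be diagonal, with $I+\Omega^{1/2}T\Omega^{1/2}\succ0$. If $TB$ has spectral radius less than $1$, then $V^\top T(I+\Omega T)^{-1}V\prec I$.*

We always take $T=\pm\Theta X\Theta$ with $\Theta$ positive diagonal. Then $TB$ is similar to $\pm X(\Theta B\Theta)$, which we control by applying Lemma 4.2 to $\Theta V$. From here on, implied constants may depend on fixed parameters such as $\eta$, except that those in $O(\eta)$ are absolute.

**Lemma 4.4.** *For the hash in the first branch of Algorithm 1, and for the hash in step 2 with $\mu=\mu_1$, with probability $1-O(d^{-1/3})$,*
$$\|U_h^\top XU_h\|\le(2+6\eta)\sqrt\mu.$$
*In step 2, with the same probability, every bucket $b$ also satisfies $\|\sum_{i\in b}\sigma_iu_i\|^2\le(1+\eta)\mu_1$.*

**Lemma 4.5.** *Fix $\epsilon$, $\eta$ and $k_0$, and let $\mu=(1-\eta)\nu$. Suppose that every row has a prediction $w_i\ge\tau_i$ with $w_i>\mu/k_0$. Apply $\mathrm{Group}(\mu,k_0)$, keep the other rows, and scale as in Stage 2. The result is a $(1\pm\epsilon)$-subspace embedding with probability $1-O(d^{-1/2})$.*

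Lemma 4.5 gives the exact constant. For the smallest singular value we choose $\Theta$ explicitly. For the largest, $\Theta$ comes from an approximate solution of the cavity equations for the resolvent, and so it depends on the hash. We compute it in a bounded number of rounds, revealing little enough that the hash remains balanced.

## 5 Sketch Learning: Lower Bound

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$ and $\eta>0$. For each $d$ there are a vector $w$ and a distribution on matrices $A$ with $d$ columns and leverage scores exactly $w$, with the following property. Let $S$ be any fixed real matrix with at most one nonzero per column and at most $(1+\epsilon^{-2}-\eta)d$ rows. Then $S$ is a $(1\pm\epsilon)$-subspace embedding with probability $o(1)$ as $d\to\infty$, uniformly in $S$.*

By averaging, a random sketch of this size whose law depends only on $w$ fails with probability $1-o(1)$ on some such $A$. The proof is in Appendix C. It shows that the sketch must merge a constant fraction of the rows, and that some of these merges form a deep tree. We then use test vectors as in the Alon–Boppana bound [Nil91].

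## Appendix A. The Non-Backtracking Bound

Replace $G$ by $G/\rho$, adjusting $\Lambda$, $\phi$ and $C$. Now $|G_{ij}|\le1$, and (4.1) holds with $1$ in place of $\rho$. We must show that the spectral radius is less than $1/\rho$. Let $v_i^\top$ denote the rows of $V$.

### A.1 Two summation lemmas

The first lemma is a variant of the graph-sum bounds in [MS12, NN13].

**Lemma A.1.** *Let $z_1\cdots z_e$ be a cyclic word with $k$ distinct letters. For each letter $x$, let $f_x$ map rows to $[-1,1]$. Summing over all maps $\iota$ from letters to rows,*
$$\Big|\sum_\iota\prod_xf_x(\iota x)\prod_{t=1}^eG_{\iota z_t,\iota z_{t+1}}\Big|\le d\Lambda^k.$$

*Proof.* The sum is the trace of the $d\times d$ matrix $\sum_\iota\prod_xf_x(\iota x)\prod_tv_{\iota z_t}v_{\iota z_t}^\top$. We factor this matrix into one operator per position. The operators act on $\mathbb R^d$ tensored with registers, where the register of $x$ stores $\iota x$ between the first and last occurrence of $x$. Each operator is the identity on the other registers.

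- A letter that occurs once acts by $\sum_if_x(i)v_iv_i^\top$, of norm at most $\Lambda$.
- A first occurrence acts by $a\mapsto\sum_if_x(i)\,e_i\otimes v_iv_i^\top a$, of norm at most $\sqrt\Lambda$.
- An intermediate occurrence acts by $e_i\otimes a\mapsto e_i\otimes v_iv_i^\top a$, of norm at most $1$.
- A last occurrence acts by $e_i\otimes a\mapsto v_iv_i^\top a$. This is the adjoint of a first occurrence with $f_x=1$.

The product has norm at most $\Lambda^k$. ∎

The second lemma uses color-coding [AYZ95].

**Lemma A.2.** *Let $F$ be a function on the rows and $\mathcal P$ a partition of the letters. Fix $\iota$ on all but $s$ letters. The indicator that $F\circ\iota$ induces $\mathcal P$ can be written as $a\,\mathbb E\prod_xf_x(\iota x)$. Here $0\le a\le s^s$, the product runs over the free letters, and the $f_x$ are random functions bounded by $1$.*

*Proof.* If the fixed letters contradict $\mathcal P$, take $a=0$. Otherwise, a class containing a fixed letter prescribes the value of $F$ for each of its free letters.

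Choose a representative in each of the other $r\le s$ classes. Color the unused values of $F$ independently and uniformly with $r$ colors. Require the $j$th representative to have an unused value of color $j$. This has probability $r^{-r}$ if the representatives have distinct unused values, and probability $0$ otherwise.

Finally, for each remaining letter $x$ with representative $x'$, multiply by $\xi_x(F(\iota x))\,\xi_x(F(\iota x'))$, where all $\xi_x(\cdot)$ are independent uniform signs. The expectation of this factor is the indicator that the two values agree. ∎

### A.2 Paths and patterns

Let $\ell=\lfloor(\log d)/40\rfloor$, and put
$$E=[V,\ D^{1/2}],\qquad N=E^\top X(BX)^{\ell-1}E.$$
With $\Sigma=\mathrm{diag}(I,-I)$ we have $B=E\Sigma E^\top$ and $(E^\top XE\Sigma)^\ell=N\Sigma$. Hence the spectral radius of $XB$ is at most $\|N\|^{1/\ell}$.

The matrix $N$ is a sum over *paths*, meaning sequences $(i_1,j_1,\dots,i_\ell,j_\ell)$ of rows in which consecutive entries differ. A *hash link* $\{i_t,j_t\}$ contributes an entry of $X$. A *Gram link* $\{j_t,i_{t+1}\}$ contributes an entry of $G$.

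Likewise, $\operatorname{tr}N^{2q}$ is a sum over *tours*, meaning cyclic concatenations of $2q$ paths. A tour has $p=2q\ell$ hash links. Its $2q$ Gram links between consecutive paths are *junctions*. A junction may be a loop, and it contributes an entry of $EE^\top=G+D$.

The *pattern* of a path or tour is its sequence up to renaming the rows. We call its symbols *letters*. The components under hash links are *bins*, and the components under Gram links are *clusters*. Let $H$ be the bipartite multigraph on bins and clusters in which each letter is an edge joining its bin to its cluster. A similar graph of components is used in [ACD+21].

The sequence is a walk covering $H$, so $H$ is connected. Let $g$ be its cycle rank, the number of edges minus the number of nodes plus one. The *weight* of a tour pattern is the expected total contribution of the tours with that pattern.

In a tour, every leaf of $H$ is a cluster containing a junction. Since $\sum(\deg-2)=2g-2$ over all nodes,
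$$\sum_{\deg\ge3}(\deg-2)\le2g+2q-2,\qquad\sum_{\deg\ge3}\deg\le6(g+q).\tag{A.1}$$

**Lemma A.3.** *For fixed $q$ and large $d$, the weight of a tour pattern has absolute value at most $(Cp)^{O(g+q)}d^{1-g}$.*

*Proof.* By averaging over signs, we may assume that every letter occurs an even number of times. There are then at most $p$ letters. Replacing $G+D$ by $G$ at junctions changes the weight by a factor determined by the pattern, at most $2^{2q}$.

Call a cluster *ordinary* if it has degree $2$ and no junction, and *special* otherwise. Call a bin *ordinary* if it has degree $2$ and both its edges lead to ordinary clusters. Since $H$ is connected and has a special cluster, the ordinary nodes form disjoint chains that begin and end with clusters.

Contract each chain to one cluster. Let the resulting graph have $v'$ edges, $b'$ bins and $c'$ clusters. Then
$$v'-b'-c'+1=g,\qquad v'\ge2b',\qquad v'=O(g+q).$$
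The last bound follows from (A.1), because each remaining bin has degree at least $3$ or is adjacent to a special cluster.

For an injective labeling $\iota$, let $\pi(\iota)$ be the probability that the letters of each bin share a bucket. Set $\pi(\iota)=0$ for other labelings. For injective $\iota$, this probability depends only on the types of the letters and their partition by slots. It vanishes unless each bin lies in distinct slots of one type. In that case, choosing a bucket for each bin gives
$$\pi(\iota)\le\prod_{\text{bins}}\frac{m_c}{(m_c-p)^{\deg}}\le2m_0^{\,b'-v'}\prod_{\text{ordinary bins }\{x,y\}}\Pi_{\iota x,\iota y},\tag{A.2}$$
where $m_0=\min_cm_c\ge2p^2$.

Fix distinct labels for the letters of ordinary clusters. This leaves $s\le v'$ letters, with at most $(Cp)^s$ choices for their types and the slot partition. For each choice, apply Lemma A.2 twice, once for the slot partition and once for injectivity. This writes $\pi$ as a mixture of products $\prod_xf_x(\iota x)$, with total mass at most $(Cp)^{3s}$ times the right side of (A.2).

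For each such product, the sum over the free labels factors over the special clusters. The Gram links of a cluster form a connected multigraph with even degrees, which has an Euler tour. Lemma A.1 therefore bounds the factor of each special cluster by $d\Lambda^{\deg}$.

It remains to sum over the labels of ordinary clusters. Such a cluster contributes a positive even power of some $B_{ij}$, which lies in $[0,B_{ij}^2]$. All remaining terms are nonnegative, so we may drop the distinctness constraints. In each chain, insert $1\le C\psi_i$ at one end and sum toward the other end, using the two inequalities in (4.1) alternately. The chain contributes at most $C\sum_{i,j}B_{ij}^2\psi_j\le C^2d\Lambda^2$.

The absolute weight is therefore at most
$$(Cp)^{O(g+q)}\,m_0^{\,b'-v'}d^{c'}\Lambda^{v'}.$$
Now use $m_0\ge d\Lambda^2/C$, $\Lambda\ge1$ and $2(v'-b')\ge v'$. ∎

### A.3 Proof of Lemma 4.2

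Call a path *tangled* if its own graph has cycle rank at least $2$. Write $N=N_0+N_1$, where $N_1$ is the sum over tangled paths. Both matrices are symmetric, by reversal of paths.

We use two facts. First, there are $p^{O(g+q)}$ possible graphs $H$ for a tour. Indeed, after suppressing nodes of degree $2$ other than the starting node, $O(g+q)$ edges remain, each with a length. Second, the graph of each path in a tour maps to $H$ by a homomorphism that is injective on edges. In particular, its cycle rank is at most $g$.

*Tangled paths.* Take $q=1$. Only patterns with $g\ge2$ contribute to $\operatorname{tr}N_1^2$. By (A.1), all degrees are at most $2g+2\le e^g$. So there are at most $e^{4\ell g}\le d^{g/10}$ walks from a given starting node. By Lemma A.3,
$$\mathbb E\operatorname{tr}N_1^2\le\sum_{g\ge2}(C\ell)^{O(g)}d^{1-0.9g}\le d^{-0.8+o(1)}.$$

*Untangled paths.* An untangled path is a non-backtracking walk covering a graph with at most one cycle and at most two leaves. There are $\ell^{O(1)}$ such graphs. In each, at most two non-backtracking walks have given endpoints and length. Hence there are $\ell^{O(1)}$ untangled path patterns.

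To map such a pattern into $H$, explore its edges in order. After the first edge, the image of each new edge is forced unless it leaves a node of $H$ of degree at least $3$. By edge-injectivity and (A.1), this happens $O(g+q)$ times. Thus each of the $2q$ paths has $p^{O(g+q)}$ possibilities, and for fixed $q$,
$$\mathbb E\operatorname{tr}N_0^{2q}\le\sum_{g\ge0}(Cp)^{O(q(g+q))}d^{1-g}\le d^{1+o(1)}.$$

By Markov's inequality, $\|N\|\le1+d^{1/q}$ with probability at least $1-d^{-1/2}$. On this event $\|N\|^{1/\ell}\le e^{40/q}+o(1)$. Choose $q$ with $e^{40/q}<1/\rho$. ∎

## Appendix B. Sketch Learning: Omitted Proofs

### B.1 Proof of Lemma 4.3

Let $z\in[0,1]$ and let $0\preceq\Delta\preceq\Omega$ be diagonal. All eigenvalues of $z\Delta^{1/2}T\Delta^{1/2}$ exceed $-1$, so $I+z\Delta T$ is invertible. Moreover,
$$\det(I-zTB)=\det(I+zTD)\,\det\big(I-zV^\top T(I+zDT)^{-1}V\big).$$
The left side does not vanish on $[0,1]$. The last matrix is symmetric and equals $I$ at $z=0$, so it is positive definite at $z=1$.

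Finally, let $K(\Delta)=T(I+\Delta T)^{-1}$. Its derivative along the segment from $D$ to $\Omega$ is $-K(\Delta)(\Omega-D)K(\Delta)\preceq0$. Hence $K(\Omega)\preceq K(D)$. ∎

### B.2 Proof of Lemma 4.4

In both cases $\mu\le\epsilon_0^2$ and $\mu=\Omega(\epsilon^2)$, where $\epsilon$ is the input accuracy. In particular $\theta\le\eta^2\mu$ for large $d$, so all pooled rows have $\tau_i\le\eta^2\mu$.

*Loads.* The largest prediction in a slot of Pool is at most the average prediction in the preceding slot. So predicted rows contribute at most $\eta^2\mu+(W_*-W_0)/m_*$ to any load.

The contribution $Y$ of unpredicted rows is a sum of independent terms in $[0,\theta]$, with $\mathbb EY\le\min(W_0,d)/m_*\le\mu$. Put $y=\mathbb EY+\eta\mu$. Separating one term at a time and then using Bernstein's inequality,
$$y\Pr[Y\ge y]\le\mathbb E\big[Y\mathbf 1_{Y\ge y}\big]\le\mathbb EY\cdot\Pr[Y\ge y-\theta]\le\frac d{m_*}e^{-\Omega(\mu/\theta)}.$$
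By a union bound, with probability at least $1-1/d$ every pooled load is at most $\eta^2\mu+\mu/(1+3\eta)+\eta\mu\le\mu$.

*Distortion.* Let $z=(1-\eta)/\sqrt\mu$. Lemma 4.2 applies to $\sqrt z\,U_h$ with $\Lambda=\mu^{-1/2}$, $\rho=1-\eta$, $\psi_i=1$ and $\phi_i=z^2\tau_i$. Intersect its event with the load event.

Set $\Omega_{ii}=\mu/(k-1)$ on type $k$ and $\Omega_{ii}=\tau_i$ on the pool. Then $\|\Omega^{1/2}X\Omega^{1/2}\|\le\mu$. For $T=\pm zX$,
$$T(I+\Omega T)^{-1}=T-T\Omega^{1/2}(I+\Omega^{1/2}T\Omega^{1/2})^{-1}\Omega^{1/2}T\succeq\pm zX-\frac{z^2X\Omega X}{1-\sqrt\mu}.$$
On type $k$ we have $X\Omega X=\mu(I+\frac{k-2}{k-1}X)$. On the pool,
$$X\Omega X\preceq(1+\eta)J\Omega J+(1+1/\eta)\Omega\preceq\mu\big((1+3\eta)I+(1+\eta)X\big).$$
Let $E_c$ be the contribution of type $c$ to $U_h^\top XU_h$. Lemma 4.3 gives
$$\Big\|\sum_cE_c\Big\|\le\frac{\sqrt\mu}{1-\eta}+\frac{\sqrt\mu}{1-\sqrt\mu}\Big(1+3\eta+2\sum_c\|E_c\|\Big).$$
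The same argument applied to one type alone gives $\|E_c\|\le3\sqrt\mu$. There are at most $\lceil\eta^{-2}\rceil$ types, so the first claim follows when $\epsilon_0$ is small enough.

*Row norms.* Now $\mu=\mu_1$ is a constant and $m=m_*\ge d$. Fix a bucket, and let $i_a$ be its row from slot $a$. The rows $i_a$ are independent. For a pair $e=\{a,a'\}$ of slots, put $Z_e=\langle u_{i_a},u_{i_{a'}}\rangle^2$. Using $\sum_j\langle u_i,u_j\rangle^2\le\tau_i$, and separating disjoint from intersecting pairs,
$$\mathbb E\sum_eZ_e\le\frac d{m^2},\qquad\mathbb E\sum_{e\ne f}Z_eZ_f\le\frac{d^2}{m^4}+\frac d{m^3}\le\frac2{md}.$$

Call $e$ large if $Z_e>d^{-1/3}$. Two large pairs occur with probability $O(d^{-1/3}/m)$. A single large pair adds at most $2\eta^2\mu$ to the squared norm.

Let $\xi$ be the total contribution of the other pairs. Bonami's inequality states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for a quadratic polynomial $f$ in independent uniform signs. It gives
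$$\mathbb E\xi^4=O\Big(\frac1{md}+d^{-1/3}\frac d{m^2}\Big)=O(d^{-1/3}/m).$$
So $|\xi|\le\eta\mu/2$ except with probability $O(d^{-1/3}/m)$. Add the load and take a union bound over the buckets. ∎

### B.3 Proof of Lemma 4.5

For a row of type $k$, write $s=s_k$, $\omega=\nu/(k-1)$ and $x=\epsilon/(k-1)$. Then $\tau_i\le(1-\eta)\omega$, $\omega<1/2$ and $s^2=1-\epsilon^2+\epsilon x$. We have
$$(1-\epsilon)\frac{1+\epsilon-x}{1-x}\le s^2\le(1+\epsilon)\frac{1-\epsilon+x}{1+x},\tag{B.1}$$
since after clearing denominators both differences equal $\epsilon x(\epsilon-x)\ge0$.

Scalars that depend on the type act blockwise on matrices. Put $Q=U_0^\top U_0+U_h^\top s^2JU_h$. We must show that
$$\frac{(1-\epsilon)^2}{1+\epsilon^2}I\preceq Q\preceq\frac{(1+\epsilon)^2}{1+\epsilon^2}I.$$

**The lower edge.** Let $\alpha=\epsilon(1+\epsilon)/(1+\epsilon^2)$ and $t=1/(\alpha-\omega)$. Take $T=-tX$ and $\Omega=\omega I$. Since $t\nu=\epsilon/(1+\epsilon-x)\le\epsilon$, the positivity condition of Lemma 4.3 holds. Also,
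$$t^2\nu(1-\omega)=\frac{1+\epsilon(\epsilon-x)}{(1+\epsilon-x)^2}\le1.$$

Choose a constant $\rho\in[\epsilon,1)$ with $\tau_i(1-\tau_i)\le\rho^2\omega(1-\omega)$ for all hashed rows. We have $\sum_{j\ne i}\langle u_i,u_j\rangle^2\le\tau_i(1-\tau_i)$. Hence Lemma 4.2 applies to the rows $\sqrt t\,u_i$, with $\psi_i=1/t$ and $\phi_i=t\tau_i(1-\tau_i)$.

On a bucket, $X$ has eigenvalues $k-1$ and $-1$. Comparing both sides on these eigenspaces gives
$$T(I+\Omega T)^{-1}=\frac1\alpha\Big(I-\frac{1+\epsilon-x}{1-x}J\Big).$$
Lemma 4.3 and $U_0^\top U_0+U_h^\top U_h=I$ now yield
$$U_0^\top U_0+U_h^\top\frac{1+\epsilon-x}{1-x}JU_h\succ(1-\alpha)I=\frac{1-\epsilon}{1+\epsilon^2}I.$$
Multiplying by $1-\epsilon$ and using (B.1) proves the lower bound on $Q$.

**The upper edge: cavity equations.** Put
$$\lambda=\frac{(1+\epsilon)^2}{1+\epsilon^2},\qquad\bar\beta=1+\epsilon,\qquad\bar h_i=\frac{\omega}{\lambda-\bar\beta+\bar\beta\omega}=\frac x{\bar\beta(1-\epsilon+x)}.$$
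Then $\lambda>\bar\beta$ and $\bar\beta\bar h_i\le\epsilon$. For a vector $0\le h\le\bar h$ indexed by the hashed rows, define
$$\beta_i(h)=\Big(s^{-2}-\sum_{j\sim i,\ j\ne i}h_j\Big)^{-1}.$$
The right inequality in (B.1) says that $s^{-2}-(k-1)\bar h_i\ge1/\bar\beta$. Thus $s^2\le\beta_i(h)\le\bar\beta$.

Let $\beta^+=\bar\beta+\gamma$ for a small constant $\gamma\in(0,1/4)$. For a vector $0\le\beta\le\beta^+\mathbf 1$, define
$$R(\beta)=\Big(\lambda I-U_0^\top U_0-\sum_j\beta_ju_ju_j^\top\Big)^{-1},\qquad F_i(\beta)=u_i^\top R(\beta-\beta_ie_i)\,u_i.$$
Since $\tau_i\le(1-\eta)\omega$ and there are finitely many types, we can fix $\gamma$ so that $\beta^+<\lambda$ and
$$0\le F_i(\beta)\le\frac{\tau_i}{\lambda-\beta^++\beta^+\tau_i}\le\bar h_i-2\gamma.\tag{B.2}$$
The functions $\beta_i$ and $F_i$ are nondecreasing and convex. So is $\Phi_i(h)=F_i(\beta(h))$.

**Claim B.1.** *We can reveal partial information about the buckets, and none about the signs, so that the following holds with probability $1-O(1/d)$. Conditionally, the hash is balanced, with $O(1)$ types of $\Omega(d)$ buckets each. There is a revealed vector $0\le h\le\bar h$, constant on each new slot, with $\Phi(h)\le h$. Every non-padding row also satisfies $h_i\le\Phi_i(h)+\gamma$.*

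*Proof.* We refine the types in rounds, much as in the colored configuration model of [BC15]. Start with $h^0=0$. At round $r$, the vector $h^r$ is constant on each current slot, so $\beta(h^r)$ and $\Phi(h^r)$ are known.

For a non-padding row, let $h_i^{r+1}$ be $\Phi_i(h^r)$ rounded up to a multiple of $\gamma^4$. In each slot, distribute the padding rows evenly among the new values taken by the non-padding rows of that slot. If the slot has only padding, leave its value unchanged.

The new type of a bucket is its old type together with the new values of its $k$ rows, listed by slot. Reveal the new type of every bucket, and for every row reveal the new type of its bucket. The bijections compatible with this information are exactly the products of bijections from the new slots to their buckets. So the hash is again balanced.

Suppose that each old type has $\Omega(d)$ buckets and a constant fraction of padding in each slot. There are $O(1)$ values, so each value occurring in a slot is carried by padding rows making up a constant fraction of that slot. For each possible new type, count its buckets that contain only padding. This count has mean a constant fraction of the old number of buckets. Its variance is at most its mean, because the indicators for distinct buckets are negatively correlated. By Chebyshev's inequality, the supposition also holds for the new types with probability $1-O(1/d)$, with smaller constants.

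It remains to bound the number of rounds. Each padding row either copies the change of a non-padding row or does not change. By induction, $h^r\le h^{r+1}\le\bar h-\gamma$. Let
$$\delta_r=\max_i\frac{h_i^{r+1}-h_i^r}{\bar h_i-h_i^r}\in[0,1].$$
Then $h^{r+1}\le(1-\delta_r)h^r+\delta_r\bar h$. By convexity and (B.2), non-padding rows satisfy
$$\Phi_i(h^{r+1})\le(1-\delta_r)h_i^{r+1}+\delta_r(\bar h_i-2\gamma).$$
Since $\gamma\le\bar h_i-h_i^{r+1}\le1$, it follows that $\delta_{r+1}\le(1-2\gamma)\delta_r+\gamma^3$. Hence $\delta_r\le\gamma^2$ for some $r$ depending only on $\gamma$.

For this $r$, non-padding rows satisfy $h_i^r-\gamma^4\le\Phi_i(h^r)\le h_i^r+\gamma^2$. Set $h=(1-\gamma/2)h^r+(\gamma/2)\bar h$. Convexity and (B.2) give $\Phi_i(h)\le h_i$. Monotonicity gives $h_i\le h_i^r+\gamma/2\le\Phi_i(h)+\gamma$. For padding rows, $\Phi_i=0$. ∎

**The upper edge: conclusion.** Condition on the information in Claim B.1. Write $\beta=\beta(h)$, $R=R(\beta)$, $V=U_hR^{1/2}$ and $G=VV^\top$. Let
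$$Z_i=s^{-2}-\sum_{j\sim i}h_j,$$
where the sum includes $j=i$, so that $Z_i$ is constant on each new type. Then $\beta_iZ_i=1-\beta_ih_i\in[1-\epsilon,1]$. Define
$$\Theta_{ii}=\beta_i\sqrt{Z_i},\qquad T=\Theta X\Theta,\qquad\Omega_{ii}=\frac{h_i}{1-\beta_ih_i}.$$

The Sherman–Morrison formula gives, for $j\ne i$,
$$G_{ii}=\frac{F_i}{1-\beta_iF_i}\le\Omega_{ii},\qquad\frac{\partial F_i}{\partial\beta_j}=(1-\beta_iF_i)^2G_{ij}^2\ge(\beta_iZ_i)^2G_{ij}^2.$$
Use the tangent inequality for $F_i$ between $\beta$ and $\beta^+\mathbf 1$, together with (B.2) and Claim B.1. For non-padding rows it gives
$$(\beta_iZ_i)^2\sum_{j\ne i}G_{ij}^2(\beta^+-\beta_j)\le\bar h_i-h_i-\gamma\le(1-\gamma)(\bar h_i-h_i).$$
For padding rows the left side is zero, so the outer inequality still holds. The tangent inequality for $\beta_i$ between $h$ and $\bar h$ gives
$$\beta_i^2\sum_{j\sim i,\ j\ne i}(\bar h_j-h_j)\le\bar\beta-\beta_i.$$
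These two inequalities are (4.1) for $\Theta V$, with
$$\psi_i=\frac{\beta^+-\beta_i}{\beta_i^2Z_i},\qquad\phi_i=\frac{(1-\gamma)(\bar h_i-h_i)}{Z_i},\qquad\rho=\max\{\sqrt{1-\gamma},\epsilon\}.$$
Moreover, $\Theta_{ii}^2G_{ii}\le\beta_ih_i\le\epsilon$, and $\psi_i$, $1/\psi_i$ and $\|\Theta G\Theta\|$ are bounded by constants. By Lemma 4.2, $TB$ has spectral radius less than $1$ with probability at least $1-d^{-1/2}$.

The matrix $I+\Omega^{1/2}T\Omega^{1/2}$ is $\mathrm{diag}(1-\beta_ih_i)$ plus a positive semidefinite matrix, so Lemma 4.3 applies. On one bucket, after conjugating by the signs,
$$T=Z\big(\beta\beta^\top-\mathrm{diag}(\beta)^2\big),\qquad I+\Omega T=Z\,\mathrm{diag}(\beta)+h\beta^\top.$$
Multiplying out gives $(s^2\mathbf 1\mathbf 1^\top-\mathrm{diag}(\beta))(I+\Omega T)=T$. Lemma 4.3 therefore states that
$$U_h^\top\big(s^2J-\mathrm{diag}(\beta)\big)U_h\prec R^{-1},$$
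which is $Q\prec\lambda I$. ∎

### B.4 Proof of Theorem 4.1

In the first branch of Algorithm 1, Lemma 4.4 places the singular values of $SU$ within $(1+4\eta)\sqrt\mu\le\epsilon$ of $1$.

In the second branch, let $\epsilon'$ be the accuracy chosen in step 1. It lies in a finite subset of $[\epsilon_0/2,1)$ determined by $\eta$, so all constants depend only on $\eta$. By Lemma 4.4, step 2 preserves squared norms within a factor $1\pm3\eta\epsilon'$. The new leverage scores are then at most $1+4\eta$ times the squared row norms of the image of $U$. Hence the new predictions are valid, and they all exceed $\eta^2\mu_1$. Lemma 4.5 applies to step 3, and the total distortion is at most $(1+6\eta)\epsilon'\le\epsilon$.

In both branches the failure probability is $O(d^{-1/3})$, which is at most $d^{-1/4}$ for large $d$.

We now count rows. A row of type $k$ has $1/k<w_i/\mu$. So Group and the kept rows together use at most
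$$(1+\eta)\sum_i\min\{1,w_i/\mu\}+\eta d/\mu+k_0$$
rows, where $\mu\ge(1-O(\eta))\nu$. In the first branch, the pool adds $m_*$ rows. In the second, it passes predictions of total $(1+O(\eta))W_*+O(\eta)d$ to Group. For large $d$, the total is at most $(1+O(\eta))M+O(\eta)d/\nu$. Dividing $\eta$ by an absolute constant completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

**The hard distribution.** Choose integers $L>r\ge2$ such that $\tau=r/L$ satisfies
$$\nu<\tau<1/2,\qquad1/\tau>1+\epsilon^{-2}-\eta.$$
Let $P$ be an $L\times L$ orthogonal projection of rank $r$ with constant diagonal $\tau$. It exists by the Schur–Horn theorem. We assume that $r$ divides $d$; otherwise append an identity block of size less than $r$ and ignore it.

Put $n=d/\tau$, and split $[n]$ uniformly at random into ordered groups of size $L$. Let the column space of $A$ be the direct sum of one copy of the range of $P$ on each group. Every leverage score equals $\tau$.

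Fix $S$, and let $a_i$ be the value in column $i$, or $0$ if that column vanishes. The matrix $S$ has at most $(1-\zeta)n$ rows for a constant $\zeta>0$.

**Reduction to pairs.** Any fixed set of at least $n/\log n$ indices contains a whole group with probability $1-o(1)$, by Chebyshev's inequality. We may make the following three assumptions, since $S$ fails with probability $1-o(1)$ if any of them is violated.

1. Every bucket has fewer than $n/\log n$ columns. Otherwise some group lies in one bucket, and since $r\ge2$, a nonzero vector of the subspace is mapped to zero.
2. Fewer than $n/\log n$ columns have $|a_i|<(1-\epsilon)/\sqrt L$. Otherwise some group consists of such columns, and its vectors contract too much.
3. Every $|a_i|$ is at most $2/\sqrt\tau$. Indeed, by the first assumption, with probability $1-o(1)$ no other member of the group of $i$ shares its bucket. The unit vector $Pe_i/\sqrt\tau$ then has an image of norm at least $|a_i|\sqrt\tau$.

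There are now at least $\zeta n/3$ disjoint pairs of columns, each pair within one bucket, whose absolute values lie between two positive constants. Fix a small constant $\xi>0$. By pigeonhole, there are nonzero numbers $a,a'$ and a family $\mathcal F$ of $\Omega(n)$ such pairs $(i,i')$ with
$$|a_i/a-1|\le\xi,\qquad|a_{i'}/a'-1|\le\xi.$$
Call $i$ a *left* index, $i'$ a *right* index, and each the *partner* of the other.

**Finding a tree.** Fix a large constant $K$. We seek a tree of groups with levels $0,\dots,K-1$, in which each group has one *entry* index, such that:

- groups at even levels contain only left indices, and groups at odd levels contain only right indices;
- for each non-entry index at a level $j<K-1$, its partner is the entry index of a child group;
- no two indices of the tree share a bucket, except for these partners.

Start from a given group, with its first index as entry, and expose the required groups one index at a time. Only a constant number $K'$ of random indices are exposed. Each is on the required side with conditional probability $|\mathcal F|/n+o(1)$, and lies in a previously seen bucket with probability $o(1)$. So one given group is a root with probability $(|\mathcal F|/n)^{K'}+o(1)$, and two given groups are both roots with probability $(|\mathcal F|/n)^{2K'}+o(1)$. By Chebyshev's inequality, a tree exists with probability $1-o(1)$.

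**The test vectors.** Let $i_0$ be the entry index of the root. Define
$$f_0=\frac{Pe_{i_0}}{\sqrt\tau},\qquad f_{j+1}=\sum_i\frac{f_j(i)}{\sqrt{1-\tau}}\cdot\frac{Pe_{i'}}{\sqrt\tau},$$
where $i$ ranges over the non-entry indices at level $j$, $i'$ is its partner, and $P$ acts within the relevant group. By induction, $f_j$ is a unit vector of the subspace supported on level $j$, with squared mass $1-\tau$ on non-entry indices.

Let $\tilde f_j$ be $f_j$ with each coordinate moved to its bucket. These are unit vectors with $\langle\tilde f_j,\tilde f_{j+1}\rangle=\sqrt{\tau(1-\tau)}$, and all other pairs are orthogonal. The two vectors
$$y_\pm=\frac1a\sum_{j\text{ even}}f_j\pm\frac1{a'}\sum_{j\text{ odd}}f_j$$
lie in the subspace and have equal norms. Their images satisfy
$$\Big|\,\|Sy_\pm\|-\sqrt{K\pm2(K-1)\sqrt{\tau(1-\tau)}}\,\Big|\le2\xi\sqrt K.$$
As $K\to\infty$ and $\xi\to0$, the ratio $\|Sy_+\|^2/\|Sy_-\|^2$ approaches
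$$\frac{1+2\sqrt{\tau(1-\tau)}}{1-2\sqrt{\tau(1-\tau)}}>\frac{1+2\sqrt{\nu(1-\nu)}}{1-2\sqrt{\nu(1-\nu)}}=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2.$$
So for suitable constants $K$ and $\xi$, the matrix $S$ is not a $(1\pm\epsilon)$-subspace embedding whenever the tree exists. ∎
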